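\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\tg}{\mathsf{t}}
\newcommand{\nr}{\mathsf{n}}

\begin{document}

\title{On gradient type projection methods for nonlinear ill-posed problems
with square summable curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of gradient type projection methods for ill-posed equations $F(x)=y$
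in Hilbert spaces rests on the \emph{tangential cone condition} (TCC), which makes
the iteration error decrease. We assume instead that $F$ is continuously
differentiable and that the curvatures of the graphs of $2^{j/2}F$, $j=0,1,\dots$,
are square summable. We prove that the inequality expressed by the TCC then holds
locally, with an arbitrarily small constant, once the squared distance is corrected
by a term of third order.

As a consequence, the projected Landweber methods of Leit\~ao and Svaiter (with
relaxation factors bounded away from $0$ and $2$), the steepest descent method and
the minimal error method converge locally in norm. With the discrepancy principle
they are regularizing, along subsequences if the solution is not unique. No source
condition, line search or monotonicity of the residual is needed.

We verify the assumption for the identification of a pn-junction from one boundary
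measurement in a planar two-layer model, the junction being a periodic graph of class
$H^s$, $s>5/2$. For this problem the methods locally attain the optimal logarithmic
rate, although the TCC fails in every neighborhood of the solution, whatever its
constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

In this article we study the projection methods of Leit\~ao and Svaiter \cite{LS}
for operators that violate the condition from which these methods were derived.

Let $X$, $Y$ be real Hilbert spaces and $F:D(F)\subset X\to Y$ a nonlinear operator.
The \emph{inverse problem} is to approximate a solution $x^\star$ of
\begin{equation}\label{eq:ip}
F(x)=y
\end{equation}
from data $y^\delta$ with $\norm{y^\delta-y}\le\delta$. Since the work of Hanke,
Neubauer and Scherzer \cite{HNS}, the usual hypothesis for gradient type methods has
been the TCC
\begin{equation}\label{eq:tcc}
\norm{F(\bar x)-F(x)-F'(x)(\bar x-x)}\le\eta\,\norm{F(\bar x)-F(x)} .
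\end{equation}
In \cite{LS} it is used, with $\eta<1$, to separate each iterate from the solutions
by a half-space. Projecting onto this half-space defines the projected Landweber
(PLW) method. Relaxed projections give a family that contains the Landweber,
steepest descent (SD) and minimal error (ME) methods \cite{HNS,NS}.

The experiments in \cite{LS} leave a question open. PLW performed best on an inverse
doping problem with a single measurement, for which the TCC was not known to hold.
Its residuals also oscillated strongly. Thus neither the error nor the residual is
available as a decreasing quantity. Is there anything that such a method decreases
when the TCC fails?

To state our answer, let $V(x,\bar x)$ be a real function, consider a step
$x^+=x+F'(x)^*\omega$ with $\omega\in Y$, and put
\begin{equation}\label{eq:defect}
\Delta_V:=V(x^+,\bar x)-V(x,\bar x)-\norm{x^+-x}^2-2\inner{\omega}{F(x)-F(\bar x)} .
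\end{equation}
For $V=\norm{x-\bar x}^2$ one has
$\Delta_V=2\inner{\omega}{F(\bar x)-F(x)-F'(x)(\bar x-x)}$. So the TCC says exactly
that $|\Delta_V|\le2\eta\norm{\omega}\norm{F(x)-F(\bar x)}$ for this particular $V$.
We keep the methods and change $V$. Our hypothesis is that the curvatures of the
graphs of $2^{j/2}F$ are square summable (\textbf{A2} below). The results are the
following.
\begin{itemize}
\item Near $x^\star$ there is a function $V=\norm{x-\bar x}^2+O(\norm{x-\bar x}^3)$
such that, on a ball of small radius $\eps$,
\[
|\Delta_V|\le C\eps\big(\norm{x^+-x}^2+\norm{\omega}\norm{F(x)-F(\bar x)}\big).
\]
We call this the \emph{hidden cone condition} (Theorem~\ref{th:hidden}).
\item Started close to $x^\star$, the methods of \cite{LS} with relaxation factors in
a compact subset of $(0,2)$ decrease $V(\cdot,x^\star)$ at every step. So do the
Landweber, SD and ME methods. They converge in norm for exact data and are regularizing
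under the discrepancy principle (Theorems~\ref{th:exact} and~\ref{th:noisy}).
\item The hypothesis holds for the single measurement doping problem in the zero space
charge limit, when the unknown is the pn-junction and this is a periodic graph of class
$H^s$, $s>5/2$. The methods then converge locally at the optimal logarithmic rate, while
\eqref{eq:tcc} fails for every $\eta$ (Theorem~\ref{th:pn}).
\end{itemize}

Several other ways around the TCC are known. Kindermann \cite{Ki17} weakened it for the
gradient method with small constant steps, using the decrease of the residual. H\"older
stability can replace it \cite{dHQS}, and it holds for suitable finite dimensional
versions of impedance tomography \cite{LR}; see also \cite{Ki21}. These last two
approaches do not apply to problems with only logarithmic stability. Affinely invariant
conditions were studied in \cite{DES}. Closest in aim is the work of Kaltenbacher
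\cite{Ka}, who uses range invariance of $F'$ to prove convergence of variational and
Newton type methods for boundary measurements. Our hypothesis may be read as an
approximate range invariance, imposed separately at each level of regularization. Its
geometric form is that of Federer's inequality for sets of positive reach \cite{Fe}.
Curvature bounds in nonlinear least squares were developed by Chavent \cite{Ch}.

For an interface and one measurement, local uniqueness was proved by Alessandrini,
Isakov and Powell \cite{AIP}, and the domain derivative was used for reconstruction by
Hettlich and Rundell \cite{HR}. Hohage \cite{Ho} obtained logarithmic rates for a
Gauss--Newton method under a nonlinearity condition, and interpreted the source
conditions for shape problems. We know of no earlier convergence proof for PLW, SD or
ME on an infinite dimensional interface problem.

The article is organized as follows. Section~\ref{sec:ass} contains the assumptions and
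two estimates for an auxiliary sequence. In Section~\ref{sec:hidden} we prove the hidden
cone condition. Section~\ref{sec:conv} contains the convergence analysis for exact and
noisy data. Section~\ref{sec:pn} treats the doping problem, and Section~\ref{sec:concl}
gives our conclusions.

\section{Main assumptions and preliminary results}\label{sec:ass}

We write $|\cdot|$ for the Hilbert norm of $X\times Y$. For $j\ge0$ let
\[
t_j:=2^j,\qquad G_j(x):=\big(x,\sqrt{t_j}\,F(x)\big),\qquad
N_j(x):=\big\{\big(F'(x)^*w,\,-w/\sqrt{t_j}\big): w\in Y\big\}.
\]
Then $N_j(x)$ is the normal space of the graph of $\sqrt{t_j}F$ at $G_j(x)$, that is,
the orthogonal complement of the tangent vectors $(v,\sqrt{t_j}F'(x)v)$, $v\in X$.

\begin{description}
\item[A1] $F$ is continuously Fr\'echet differentiable on the open ball
$B=B_\rho(x^\star)$, with $\norm{F'(x)}\le L$ there, and $F(x^\star)=y$.
\item[A2] There are $d_0>0$ and $\kappa_j\ge0$ with $K^2:=\sum_j\kappa_j^2<\infty$ such
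that the following holds. If $x,\bar x\in B$, $d:=|G_j(\bar x)-G_j(x)|\le d_0$ and
$\nu\in N_j(x)$, then
\begin{align}
|\inner{\nu}{G_j(\bar x)-G_j(x)}|&\le\kappa_j\,d^2\,|\nu|,\label{eq:C1}\\
\dist(\nu,N_j(\bar x))&\le\kappa_j\,d\,|\nu|.\label{eq:C2}
\end{align}
\end{description}
Thus chords are almost tangent, and normal spaces turn slowly. Linear operators have
$\kappa_j=0$.

In this section and the next, $a\lesssim b$ means $a\le Cb$ with $C$ depending only on
$\rho,L,d_0,K$. The radius $\eps>0$ is sufficiently small in terms of the same
quantities.

Given $x,\bar x\in B_\eps(x^\star)$, consider the iterated Tikhonov sequence \cite{HG}
\begin{equation}\label{eq:chain}
z_0:=x,\qquad
z_{j+1}:=\argmin_{z\in B}\ \norm{z-z_j}^2+t_j\norm{F(z)-F(\bar x)}^2 .
\end{equation}
It serves only in the analysis. Put $y_j:=F(z_j)-F(\bar x)$ and
\[
n_j:=(z_j-z_{j+1},-\sqrt{t_j}\,y_{j+1}),\quad
Z_j:=G_j(z_{j+1})-G_j(\bar x),\quad D_j:=G_j(z_j)-G_j(z_{j+1}),
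\]
so that
\begin{equation}\label{eq:ids}
n_j+Z_j=(z_j-\bar x,0),\qquad D_j-n_j=(0,\sqrt{t_j}\,y_j).
\end{equation}

\begin{lemma}\label{lm:chain}
Let \textbf{A1} and \textbf{A2} hold. The sequence \eqref{eq:chain} is well defined,
$n_j\in N_j(z_{j+1})$, and
\begin{gather}
\sup_j|Z_j|^2+\sum_j\big(|n_j|^2+|D_j|^2\big)\lesssim\norm{x-\bar x}^2,\label{eq:ch1}\\
|n_j|\le\sqrt{t_j}\,\norm{y_0},\qquad \sum_j|D_j|^2/t_j\le2\norm{y_0}^2.\label{eq:ch2}
\end{gather}
\end{lemma}

\begin{proof}
Let $R=\norm{x-\bar x}$, and suppose that $z_j$ is defined and
$\norm{z_j-\bar x}\le2R$. The functional in \eqref{eq:chain} is
$\Phi(z)=|P-G_j(z)|^2$ with $P=(z_j,\sqrt{t_j}F(\bar x))$. We have
$\Phi(\bar x)\le16\eps^2$, and the set $\{\Phi\le25\eps^2\}$ lies within distance
$10\eps$ of $x^\star$. By Ekeland's principle this set contains a minimizing sequence
along which $\nabla\Phi\to0$.

For $z,z'$ in this set, $d=|G_j(z')-G_j(z)|\le10\eps$. The tangential component of
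$P-G_j(z)$ at $z$ has norm at most $\frac12\norm{\nabla\Phi(z)}$. Applying
\eqref{eq:C1} to the normal component gives
\[
\Phi(z')-\Phi(z)=d^2-2\inner{P-G_j(z)}{G_j(z')-G_j(z)}
\ge\tfrac12d^2-\norm{\nabla\Phi(z)}\,d .
\]
Hence the minimizing sequence converges, the minimizer $z_{j+1}$ is unique, and
$n_j=P-G_j(z_{j+1})$ is normal at $z_{j+1}$.

Minimality gives $|n_j|\le2R$, so $|Z_j|\le4R$ by \eqref{eq:ids}. By \eqref{eq:C1},
$2|\inner{n_j}{Z_j}|\le\frac12|n_j|^2+2\kappa_j^2|Z_j|^4$. Since
$\norm{z_{j+1}-\bar x}\le|Z_j|$, squaring the first identity in \eqref{eq:ids} yields
\[
\norm{z_{j+1}-\bar x}^2+\tfrac12|n_j|^2\le\norm{z_j-\bar x}^2+512\,\kappa_j^2R^4 .
\]
For small $\eps$ we have $512K^2R^2\le1$. Summation closes the induction and gives
$\sum|n_j|^2\le4R^2$.

Next, $\norm{y_0}\le LR$, and $t_j\norm{y_j}^2\le2|n_{j-1}|^2$ for $j\ge1$. So the second
identity in \eqref{eq:ids} completes the proof of \eqref{eq:ch1}. Squaring that identity
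and using \eqref{eq:C1} again,
\[
t_j\norm{y_j}^2\ge|n_j|^2+\tfrac12|D_j|^2\ge t_j\norm{y_{j+1}}^2+\tfrac12|D_j|^2 ,
\]
which implies \eqref{eq:ch2}.
\end{proof}

We shall use twice the following fact on nonnegative sequences, finite or infinite:
\begin{equation}\label{eq:gron}
(1-\alpha_j)a_{j+1}+s_j\le a_j,\quad \sum\alpha_j\le\tfrac12
\qquad\Longrightarrow\qquad a_j\le2a_0,\quad\sum s_j\le2a_0 .
\end{equation}
To prove it, multiply by $\prod_{i<j}(1-\alpha_i)\ge\frac12$ and sum.

Now let $\tilde x\in B_\eps(x^\star)$ be a second starting point, with the same
$\bar x$. We mark its quantities by a tilde and put
\[
h_j:=\tilde z_j-z_j,\qquad c_j:=\tilde Z_j-Z_j=G_j(\tilde z_{j+1})-G_j(z_{j+1}).
\]
The first component of $c_j$ is $h_{j+1}$, and by \eqref{eq:ids}
\begin{equation}\label{eq:hid}
(h_j,0)=c_j+\tilde n_j-n_j .
\end{equation}

\begin{lemma}\label{lm:two}
Under \textbf{A1} and \textbf{A2}, $|c_j|^2\le2\norm{h_0}^2$ and
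$\sum_j|\tilde n_j-n_j|^2\le2\norm{h_0}^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:ch1}, $|c_j|\lesssim\eps$. The vectors $n_j$ and $\tilde n_j$ are normal at
the two ends of the chord $c_j$. Hence \eqref{eq:hid} and \eqref{eq:C1} give
\[
(1-\alpha_j)|c_j|^2+|\tilde n_j-n_j|^2\le\norm{h_j}^2,\qquad
\alpha_j:=2\kappa_j(|n_j|+|\tilde n_j|).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:ch1}, $\sum\alpha_j\lesssim\eps$. Apply
\eqref{eq:gron} with $a_0=\norm{h_0}^2$ and $a_{j+1}=|c_j|^2\ge\norm{h_{j+1}}^2$.
\end{proof}

\section{The hidden cone condition}\label{sec:hidden}

For $x,\bar x\in B_\eps(x^\star)$ define
\begin{equation}\label{eq:V}
V(x,\bar x):=\norm{x-\bar x}^2-2\sum_{j\ge0}\inner{n_j}{Z_j}.
\end{equation}
The series collects the defects in Pythagoras' theorem along the sequence
\eqref{eq:chain}. It vanishes when $F$ is linear.

\begin{theorem}[Hidden cone condition]\label{th:hidden}
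Let \textbf{A1} and \textbf{A2} hold. There are $\eps,C>0$ such that, for all
$x,\bar x\in B_\eps(x^\star)$,
\begin{equation}\label{eq:H1}
\big|V(x,\bar x)-\norm{x-\bar x}^2\big|\le C\norm{x-\bar x}^3 .
\end{equation}
Moreover, for every $\omega\in Y$ with $x^+=x+F'(x)^*\omega\in B_\eps(x^\star)$, the
quantity \eqref{eq:defect} satisfies
\begin{equation}\label{eq:H2}
|\Delta_V|\le C\big(\norm{x-\bar x}+\norm{x^+-\bar x}\big)
\big(\norm{x^+-x}^2+\norm{\omega}\,\norm{F(x)-F(\bar x)}\big).
\end{equation}
\end{theorem}

No bound on $\norm{\omega}$ is assumed. This is what allows the unbounded step sizes of
the projection methods.

\begin{proof}
By \eqref{eq:C1} and \eqref{eq:ch1},
$\sum|\inner{n_j}{Z_j}|\le\sum\kappa_j|n_j||Z_j|^2\lesssim\norm{x-\bar x}^3$. This proves
\eqref{eq:H1}. For \eqref{eq:H2} take $\tilde x=x^+$, so that $h_0=F'(x)^*\omega$, and put
$R=\norm{x-\bar x}+\norm{x^+-\bar x}$.

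\smallskip\noindent\emph{Step 1: transport of $\omega$.}
Let $\omega_0=\omega$. Given $\omega_j$, set
\[
\nu_j:=\big(F'(z_j)^*\omega_j,\,-\omega_j/\sqrt{t_j}\big)\in N_j(z_j),
\]
and decompose orthogonally
\begin{equation}\label{eq:transport}
\nu_j-\tilde n_j+n_j=\nu_j'+\zeta_j,\qquad
\nu_j'\in N_j(z_{j+1}),\quad\zeta_j\perp N_j(z_{j+1}).
\end{equation}
Define $\omega_{j+1}$ by
$\nu_j'=(F'(z_{j+1})^*\omega_{j+1},-\omega_{j+1}/\sqrt{t_j})$. With
$b_j:=\norm{\omega_j}/\sqrt{t_j}$ we then have
\begin{equation}\label{eq:nu}
|\nu_{j+1}|\le|\nu_j'|,\qquad 2b_{j+1}^2\le|\nu_j'|^2 .
\end{equation}
The vectors $\nu_j$, $\tilde n_j$, $n_j$ are normal at $z_j$, $\tilde z_{j+1}$, $z_{j+1}$,
respectively. So \eqref{eq:C2} gives
\[
|\zeta_j|\le e_j:=\kappa_j\big(|D_j||\nu_j|+|c_j||\tilde n_j|\big).
\]
Fix $J\ge1$ and put $E:=\sum_{j<J}e_j$. In Steps 2 and 3, $j<J$.

\smallskip\noindent\emph{Step 2: an energy estimate.}
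By \eqref{eq:hid} and \eqref{eq:transport},
\begin{equation}\label{eq:q}
q_j:=\nu_j-(h_j,0)=\nu_j'+\zeta_j-c_j .
\end{equation}
The first component of $q_0$ is zero. By \eqref{eq:q}, the first components of $q_j$ and
$q_{j+1}$ differ by that of $\zeta_j$. Hence $|q_j|^2\le E^2+b_j^2$.

Split $c_j=c_j^N+c_j^T$ into its normal and tangential parts at $z_{j+1}$. By
\eqref{eq:C1}, $|c_j^N|\le\kappa_j|c_j|^2$. Therefore
\begin{align*}
|q_j|^2=|\nu_j'-c_j^N|^2+|\zeta_j-c_j^T|^2
&\ge|\nu_j'|^2-2\kappa_j|c_j|^2|\nu_j'|+\tfrac12|c_j|^2-E^2\\
&\ge(1-\alpha_j)|\nu_j'|^2+\tfrac14|c_j|^2-E^2 ,
\end{align*}
where now $\alpha_j:=4\kappa_j^2|c_j|^2$. For small $\eps$, $\sum\alpha_j\le\frac14$. We
have obtained
\begin{equation}\label{eq:energy}
(1-\alpha_j)|\nu_j'|^2+\tfrac14|c_j|^2\le b_j^2+2E^2 .
\end{equation}
By \eqref{eq:nu} and $\alpha_j\le\frac14$, this implies
\[
2(1-\alpha_j)(b_{j+1}^2-4E^2)+\tfrac14|c_j|^2\le b_j^2-4E^2 .
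\]
Put $a_j:=t_j(b_j^2-4E^2)_+$ and $s_j:=t_j(\frac14|c_j|^2-8E^2)_+$. Considering the two
possible signs of $b_{j+1}^2-4E^2$, we get $(1-\alpha_j)a_{j+1}+s_j\le a_j$. Since
$a_0\le\norm{\omega}^2$, it follows from \eqref{eq:gron}, \eqref{eq:energy},
\eqref{eq:nu} and $|\nu_0|\le(1+L)\norm{\omega}$ that
\begin{equation}\label{eq:decay}
|\nu_j|+|\nu_j'|\lesssim\frac{\norm{\omega}}{\sqrt{t_j}}+E,\qquad
|c_j|\lesssim\sqrt{\frac{s_j}{t_j}}+E,\qquad \sum_{j<J}s_j\le2\norm{\omega}^2 .
\end{equation}

\smallskip\noindent\emph{Step 3: the size of $E$.}
Insert \eqref{eq:decay} and $|\tilde n_j|\le|n_j|+|\tilde n_j-n_j|$ into the definition
of $e_j$:
\[
E\lesssim\norm{\omega}\sum\kappa_j\frac{|D_j|}{\sqrt{t_j}}
+\sum\kappa_j\sqrt{s_j}\,\frac{|n_j|}{\sqrt{t_j}}
+\sum\kappa_j|c_j||\tilde n_j-n_j|+E\sum\kappa_j\big(|D_j|+|n_j|\big).
\]
Apply the Cauchy--Schwarz inequality to each sum. The first two terms are
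$\lesssim\norm{\omega}\norm{y_0}$ by \eqref{eq:ch2} and \eqref{eq:decay}. The third is
$\lesssim\norm{h_0}^2$ by Lemma~\ref{lm:two}. The last is $\lesssim\eps E$ by
\eqref{eq:ch1}, and is absorbed on the left. Thus, uniformly in $J$,
\begin{equation}\label{eq:E}
E\lesssim\norm{h_0}^2+\norm{\omega}\norm{y_0}.
\end{equation}

\smallskip\noindent\emph{Step 4: summation.}
Let $I_j:=\inner{F'(z_j)^*\omega_j}{z_j-\bar x}-\inner{\omega_j}{y_j}$. Then
$I_j=\inner{\nu_j}{D_j+Z_j}$ and $I_{j+1}=\inner{\nu_j'}{Z_j}$. By \eqref{eq:transport},
\[
I_j-I_{j+1}=\inner{\nu_j}{D_j}+\inner{\zeta_j}{Z_j}+\inner{\tilde n_j-n_j}{Z_j}.
\]
From \eqref{eq:defect}, \eqref{eq:V} and $\tilde Z_j=Z_j+c_j$ we therefore get
\begin{align*}
\tfrac12\Delta_V&=I_0-\sum_{j\ge0}\big(\inner{\tilde n_j-n_j}{Z_j}+\inner{\tilde n_j}{c_j}\big)\\
&=\lim_{J\to\infty}\Big[I_J+\sum_{j<J}\big(\inner{\nu_j}{D_j}+\inner{\zeta_j}{Z_j}
-\inner{\tilde n_j}{c_j}\big)\Big].
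\end{align*}
By \eqref{eq:C1}, the $j$-th term of the last sum has modulus at most
$(|D_j|+|Z_j|+|c_j|)e_j\lesssim Re_j$. By \eqref{eq:decay},
$|I_J|\le|\nu_{J-1}'||Z_{J-1}|\lesssim R(\norm{\omega}/\sqrt{t_J}+E)$. Now \eqref{eq:H2}
follows from \eqref{eq:E}.
\end{proof}

A curvature bound is also necessary for the conclusion of the theorem.

\begin{proposition}\label{pr:conv}
Let \textbf{A1} hold, and suppose that some function $V$ satisfies \eqref{eq:H1} and
\eqref{eq:H2}. Then \eqref{eq:C1} holds on $B_{\eps/2}(x^\star)$ with $d_0=\eps/2$ and a
bounded sequence $(\kappa_j)$.
\end{proposition}

\begin{proof}
Scale $\nu=(F'(x)^*\omega,-\omega/\sqrt{t_j})$ so that $|\nu|=d$. Then
$\norm{x^+-x}\le d$ and $\norm{\omega}\norm{F(x)-F(\bar x)}\le d^2$, so
$\Delta_V=O(d^3)$. By \eqref{eq:H1},
$\Delta_V=2\inner{\nu}{G_j(x)-G_j(\bar x)}+O(d^3)$. Both estimates are uniform in $j$.
\end{proof}

\section{Convergence analysis: exact and noisy data}\label{sec:conv}

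Let $\delta\ge0$, and fix $\tau>1$, $\bar\theta\in(0,2)$ and $\gamma\in(0,1)$. We consider
iterations
\begin{equation}\label{eq:it}
x_{k+1}=x_k-F'(x_k)^*w_k,\qquad r_k:=F(x_k)-y^\delta ,
\end{equation}
stopped at the first index $k_*$ with $\norm{r_{k_*}}\le\tau\delta$. The iteration is
called \emph{admissible} if, for $k<k_*$,
\begin{subequations}\label{eq:adm}
\begin{align}
\norm{F'(x_k)^*w_k}^2&\le\bar\theta\,\big(\inner{w_k}{r_k}-\delta\norm{w_k}\big),\label{eq:adm1}\\
\inner{w_k}{r_k}-\delta\norm{w_k}&\ge\gamma\,\norm{r_k}\max\{\norm{w_k},\norm{r_k}\}.\label{eq:adm2}
\end{align}
\end{subequations}
The first inequality says that $x_{k+1}$ is a relaxed projection of $x_k$, with factor at
most $\bar\theta$, onto
$\{z:\inner{w_k}{r_k+F'(x_k)(z-x_k)}\le\delta\norm{w_k}\}$. The choice of $w_k$ is
otherwise free. From \eqref{eq:adm} we get
\begin{equation}\label{eq:cons}
\norm{x_{k+1}-x_k}^2\le2\norm{w_k}\norm{r_k},\qquad\norm{w_k}\ge\gamma\norm{r_k}.
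\end{equation}

Put $g_k=F'(x_k)^*r_k$. For $w_k=\lambda_kr_k$, condition \eqref{eq:adm} holds with
$\gamma=(1-1/\tau)\min\{1,\underline\lambda\}$ whenever
$\lambda_k\ge\underline\lambda>0$ and
$\lambda_k\norm{g_k}^2\le\bar\theta\norm{r_k}(\norm{r_k}-\delta)$. As
$\norm{g_k}\le L\norm{r_k}$, this covers the following methods.
\begin{itemize}
\item The family of \cite{LS},
\[
\lambda_k=\theta_k\,\frac{\norm{r_k}\big((1-\eta)\norm{r_k}-(1+\eta)\delta\big)}{\norm{g_k}^2},
\qquad\tau>\frac{1+\eta}{1-\eta},
\]
with $\theta_k$ in a compact subset of $(0,2)$. PLW is the case $\theta_k=1$. Here
$\eta\in[0,1)$ is an arbitrary parameter, unrelated to $F$.
\item The Landweber, SD and ME methods, with $\tau>2$ and $\bar\theta=\tau/(\tau-1)$. Their
step sizes are, in this order,
\[
L^{-2}\ \le\ \norm{g_k}^2/\norm{F'(x_k)g_k}^2\ \le\ \norm{r_k}^2/\norm{g_k}^2 .
\]
\end{itemize}

From now on $\eps$ is reduced so that, on $B_\eps(x^\star)$,
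\begin{equation}\label{eq:eps}
\tfrac12\norm{x-\bar x}^2\le V(x,\bar x)\le2\norm{x-\bar x}^2,\qquad
\beta:=4C\eps\le\tfrac14c_0,\qquad c_0:=\tfrac12(2-\bar\theta)\gamma ,
\end{equation}
with $C$ from Theorem~\ref{th:hidden}. This radius does not depend on $\delta$.

\begin{proposition}[Monotonicity]\label{pr:mon}
Let \textbf{A1} and \textbf{A2} hold and $\norm{x_0-x^\star}<\eps/2$. Every admissible
iteration satisfies $\norm{x_k-x^\star}\le2\norm{x_0-x^\star}$ for $k\le k_*$. Moreover,
for every solution $\bar x\in B_\eps(x^\star)$ of \eqref{eq:ip},
\begin{equation}\label{eq:mon}
V(x_{k+1},\bar x)+c_0\norm{w_k}\norm{r_k}\le V(x_k,\bar x),\qquad k<k_* .
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $x_k\in B_\eps(x^\star)$, $V(x_k,x^\star)\le V(x_0,x^\star)$ and $k<k_*$. Put
$p=F'(x_k)^*w_k$ and $x(\theta)=x_k-\theta p$ for $\theta\in[0,1]$. Note that
$\norm{F(x_k)-y}\le2\norm{r_k}$. Whenever $x(\theta)\in B_\eps(x^\star)$, we may apply
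\eqref{eq:H2} with $\omega=-\theta w_k$. With \eqref{eq:adm} and \eqref{eq:cons} this gives
\begin{align*}
V(x(\theta),\bar x)-V(x_k,\bar x)
&\le\theta\Big[\norm{p}^2-2\big(\inner{w_k}{r_k}-\delta\norm{w_k}\big)
+4\beta\norm{w_k}\norm{r_k}\Big]\\
&\le-\theta c_0\norm{w_k}\norm{r_k}.
\end{align*}
Taking $\bar x=x^\star$, we see that $\norm{x(\theta)-x^\star}<\eps$ implies
$\norm{x(\theta)-x^\star}\le2\norm{x_0-x^\star}<\eps$. By continuity the whole segment lies
in $B_\eps(x^\star)$. Take $\theta=1$ and use induction.
\end{proof}

In particular the methods listed above are well defined. If $g_k$ vanished for some
$k<k_*$, the choice $w_k=r_k$ would satisfy \eqref{eq:adm} and give $x_{k+1}=x_k$,
contradicting \eqref{eq:mon}. Also $F'(x_k)g_k\ne0$, since
$\inner{F'(x_k)g_k}{r_k}=\norm{g_k}^2$.

The next two proofs follow the pattern of \cite{HNS,LS}, with $V$ in place of the squared
distance.

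\begin{theorem}\label{th:exact}
Let \textbf{A1} and \textbf{A2} hold, $\norm{x_0-x^\star}<\eps/2$ and $\delta=0$. Every
admissible iteration either stops at a solution of \eqref{eq:ip} in $B_\eps(x^\star)$ or
converges in norm to one.
\end{theorem}

\begin{proof}
Suppose that it does not stop. By \eqref{eq:mon}, $\sum\norm{w_k}\norm{r_k}<\infty$, so
$r_k\to0$ by \eqref{eq:cons}. Hence there are arbitrarily large $l$ with
$\norm{r_l}\le\norm{r_i}$ for all $i\le l$. For such $l$ and $i<l$, inequality
\eqref{eq:H2} with $\bar x=x_l$, together with \eqref{eq:cons} and $\beta\le1$, gives
\[
|V(x_{i+1},x_l)-V(x_i,x_l)|\le10\norm{w_i}\norm{r_i}.
\]
Since $V(x_l,x_l)=0$, we obtain
$\norm{x_k-x_l}^2\le20\sum_{i\ge k}\norm{w_i}\norm{r_i}$ for $k\le l$. Thus $(x_k)$ is a
Cauchy sequence. Its limit solves \eqref{eq:ip}, and lies in $B_\eps(x^\star)$ by
Proposition~\ref{pr:mon}.
\end{proof}

\begin{theorem}\label{th:noisy}
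Let \textbf{A1} and \textbf{A2} hold and $\norm{x_0-x^\star}<\eps/2$. For $\delta>0$ every
admissible iteration stops, with
\[
k_*\le\frac{2\norm{x_0-x^\star}^2}{c_0\gamma\tau^2\delta^2}.
\]
Assume in addition that each $w_k$ is a multiple of $r_k$, or that each $F'(x)$ is compact.
If $\delta_i\to0$, the corresponding final iterates have a subsequence converging in norm to
a solution of \eqref{eq:ip}. If $x^\star$ is the only solution in $B_\eps(x^\star)$, they
converge to $x^\star$.
\end{theorem}

\begin{proof}
The bound on $k_*$ follows from \eqref{eq:mon} and \eqref{eq:cons}. Mark the $i$-th run by a
superscript $i$, and let $\hat x^i$ be its final iterate. By \eqref{eq:mon} and
\eqref{eq:eps}, every solution $\bar x\in B_\eps(x^\star)$ satisfies
\begin{equation}\label{eq:qf}
\norm{\hat x^i-\bar x}\le2\norm{x_k^i-\bar x},\qquad k\le k_*^i .
\end{equation}

Suppose that, along a subsequence, $k\le k_*^i$ and $x_k^i\to x_k$. This is true for $k=0$.
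If $F(x_k)=y$, then $\hat x^i\to x_k$ by \eqref{eq:qf}. Otherwise $k<k_*^i$ for large $i$,
and $(w_k^i)_i$ is bounded by \eqref{eq:mon}. Pass to a subsequence with weak limit $w_k$.
Under either additional assumption, $x_{k+1}^i\to x_{k+1}:=x_k-F'(x_k)^*w_k$ in norm. By weak
lower semicontinuity of the norm, $w_k$ satisfies \eqref{eq:adm} with $\delta=0$.

If this construction never ends, it produces an admissible iteration for exact data. By
Theorem~\ref{th:exact} this converges to a solution $\bar x$. Along a diagonal subsequence,
\eqref{eq:qf} gives $\limsup_i\norm{\hat x^i-\bar x}\le2\norm{x_k-\bar x}$ for every $k$, so
$\hat x^i\to\bar x$. The last assertion follows by applying this to every subsequence.
\end{proof}

\section{The inverse doping problem}\label{sec:pn}

\subsection{Description of the model and statement of the result}

In the linearized unipolar model used in \cite{LS}, the state solves $\dv(a\nabla u)=0$, and
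the doping profile equals $a-a^{-1}-\lambda^2\Delta\ln a$. We consider the zero space charge
limit $\lambda=0$. A doping profile with two values then gives a coefficient with two values,
and the unknown is the curve that separates them, the \emph{pn-junction}. See \cite{LMZ} for
background.

Let $\T=\mathbb R/2\pi\mathbb Z$ and $\Omega=\T\times(0,H)$, with points $\xi=(\xi_1,\xi_2)$
and contacts $\Gamma_0=\{\xi_2=0\}$, $\Gamma_1=\{\xi_2=H\}$. The graph $\Sigma$ of a function
$f:\T\to(0,H)$ divides $\Omega$ into a lower part $\Omega^-$ and an upper part $\Omega^+$. Let
$a=a_\pm$ in $\Omega^\pm$, where $a_+\ne a_-$ are known positive constants. Let $u=u_f$ solve
\[
\dv(a\nabla u)=0\ \text{ in }\Omega,\qquad u=1\ \text{ on }\Gamma_0,\qquad
u=0\ \text{ on }\Gamma_1 .
\]
The single measurement is
\[
F(f):=a_+\partial_2u_f|_{\Gamma_1},\qquad X:=H^s(\T),\quad Y:=L^2(\T).
\]
The square device with insulated sides in \cite{LS} corresponds, after dilation and
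reflection, to $H=\pi$ and even $f$. We write $\norm{\cdot}_\sigma$ for the norm of
$H^\sigma(\T)$ with Fourier weights $(1+k^2)^\sigma$, and $P_n$ for the projection onto the
frequencies $|k|\le n$.

\begin{theorem}\label{th:pn}
Let $s>5/2$ and $f^\star\in H^s(\T)$ with $0<f^\star<H$. There is a ball $B\subset H^s(\T)$
around $f^\star$ with the following properties.

\smallskip\noindent
a) $F$ is injective on $B$ and satisfies \textbf{A1} and \textbf{A2}, with
$\kappa_j=O((1+j)^{2-s})$.

\smallskip\noindent
b) Fix $\tau,\bar\theta,\gamma$, and let $\norm{f_0-f^\star}_s$ be sufficiently small. For
exact data, every admissible iteration stops at $f^\star$ or converges to it in $H^s$. For
noisy data, $f_{k_*}\to f^\star$ in $H^s$ as $\delta\to0$, and
\[
\norm{f_{k_*}-f^\star}_\sigma=O\big(|\log\delta|^{\sigma-s}\big),\qquad0\le\sigma<s .
\]
No reconstruction method has a better worst case order on any $H^s$-ball around $f^\star$.

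\smallskip\noindent
c) For every $\eta>0$, the TCC \eqref{eq:tcc} fails on every nonempty open subset of $B$.
\end{theorem}

Neither the contrast $a_+/a_-$ nor the slope of $f^\star$ is restricted.

\subsection{The linearized problem}

Fix a closed ball $\mathcal D\subset H^s(\T)$ around $f^\star$ on which $b\le f\le H-b$ for
some $b>0$. It is compact in $C^{2,\alpha}$ for some $\alpha\in(0,1)$. In this section,
constants depend only on $\mathcal D,s,H,a_\pm$ unless stated otherwise.

We identify vectors with complex numbers. Let $\tg=(1+if')/|1+if'|$ and $\nr=i\tg$ be the
unit tangent and upward normal of $\Sigma$, extended independently of $\xi_2$. Superscripts
$\pm$ denote restrictions to $\Omega^\pm$. For a function $\varphi$ on $\Sigma$, let
$\varphi^\pm$ be its harmonic extensions to $\Omega^\pm$ that vanish on the contacts, and put
$\Lambda_\pm\varphi=\mp\partial_\nr\varphi^\pm$. We use the following standard facts, all
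uniform in $f\in\mathcal D$.
\begin{enumerate}
\item[(i)] The functions $u^\pm$ are bounded in $C^{2,\alpha}(\overline{\Omega^\pm})$
(Schauder estimates for transmission problems \cite{LU}).
\item[(ii)] For $|\sigma|\le\frac12$, the maps
$\Lambda_\pm:H^{\sigma+1}(\Sigma)\to H^\sigma(\Sigma)$ are bounded, and
$\Lambda:=a_+\Lambda_++a_-\Lambda_-$ is an isomorphism (the Lax--Milgram lemma, piecewise
$H^2$ regularity \cite{Mc}, and interpolation).
\item[(iii)] There are conformal maps $\chi_\pm:\T\times(0,\ell_\pm)\to\Omega^\pm$ taking
lower boundary to lower boundary. They and their inverses are bounded in $C^2$ up to the
boundary, and $\ell_\pm$, $1/\ell_\pm$ are bounded (the Kellogg--Warschawski theorem
\cite{Po}).
\end{enumerate}
Conformal coordinates are written $\theta=\theta_1+i\theta_2$. We also put
$p=\partial_1u-i\partial_2u$, which is holomorphic in $\Omega^\pm$.

\begin{lemma}\label{lm:crit}
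$|\nabla u^\pm|\gtrsim1$ on $\overline{\Omega^\pm}$.
\end{lemma}

\begin{proof}
By (i) and the transmission conditions, the function
\[
W:=\partial_\tg u-ia\,\partial_\nr u=\tfrac{1+a}2\,p\tg+\tfrac{1-a}2\,\overline{p\tg}
\]
is Lipschitz on $\overline\Omega$. Since $|\bar\partial(p\tg)|\lesssim|W|$ off $\Sigma$, it
satisfies $|\bar\partial W|\le k_0|\partial W|+C|W|$ with
$k_0=\max_\pm|1-a_\pm|/(1+a_\pm)<1$. By the Bers--Nirenberg theorem \cite{BN}, such a function
is locally a continuous nonvanishing factor times a holomorphic function of a quasiconformal
coordinate. So, unless $W\equiv0$, its zeros are isolated and have positive index.

Hopf's lemma gives $\partial_2u<0$ on both contacts, and hence $\Im W>0$ there. Both boundary
winding numbers vanish, so $W$ has no zeros. Uniformity follows from (i) and the compactness
of $\mathcal D$ in $C^2$.
\end{proof}

The next lemma concerns a Riemann--Hilbert problem of index zero. The use of such problems
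for one measurement goes back to the work on local uniqueness, see \cite{AIP}.

\begin{lemma}\label{lm:RH}
The map $Q\varphi:=\nabla u^+\cdot\nabla\varphi^-|_\Sigma$ is an isomorphism
$H^1(\Sigma)\to L^2(\Sigma)$, with uniform bounds for $Q$ and $Q^{-1}$.
\end{lemma}

\begin{proof}
We work in the coordinates of $\chi_-$, with $\ell=\ell_-$. Let $\mathcal H$ be the real Hardy
space of functions $\Theta=\sum c_ke^{ik\theta}$ with $c_{-k}=\bar c_k$, normed in
$L^2(\{\theta_2=\ell\})$. Thus $\norm{\Theta}^2\asymp\sum|c_k|^2\cosh^2k\ell$. A holomorphic
function that is continuous and nonzero on the closed strip, and real on $\theta_2=0$, acts
on $\mathcal H$ by multiplication as an automorphism.

Put $\mathsf D=\partial_{\theta_2}+i\partial_{\theta_1}$. If $\varphi$ has Fourier
coefficients $\varphi_k$, then
$\mathsf D\varphi^-=\sum\frac{k}{\sinh k\ell}\varphi_ke^{ik\theta}$, where the fraction means
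$1/\ell$ for $k=0$. By Lemma~\ref{lm:crit}, the map
$\varphi\mapsto\Phi:=\mathsf D\varphi^-/\mathsf Du^-$ is therefore an isomorphism
$H^1(\Sigma)\to\mathcal H$. On $\Sigma$ we have $Q\varphi=\Re(\mu\Phi)$ with
$\mu=p^-\overline{p^+}$, and
\[
\Re\mu=(\partial_\tg u)^2+\frac{a_+}{a_-}(\partial_\nr u^+)^2\gtrsim1 .
\]
So $\phi:=\arg\mu$ is bounded in $C^1$ and stays in a fixed compact subset of
$(-\pi/2,\pi/2)$. Let $\phi_k$ be its Fourier coefficients and put
\[
\Psi:=\sum_{k\ne0}\frac{\phi_k}{i\sinh k\ell}\,e^{ik\theta}.
\]
This function is continuous and uniformly bounded on the closed strip. It is real on
$\theta_2=0$, and $\Im\Psi=\phi-\phi_0$ on $\theta_2=\ell$. With $\Theta=e^\Psi\Phi$ we get
\[
Q\varphi=|\mu|\,e^{-\Re\Psi}\,\Re(e^{i\phi_0}\Theta).
\]
The last factor has Fourier coefficients $c_k\cosh(k\ell-i\phi_0)$. Since
$\cos\phi_0\cosh k\ell\le|\cosh(k\ell-i\phi_0)|\le\cosh k\ell$, the claim follows.
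\end{proof}

To differentiate $F$ at $f\in\mathcal D$ we deform only a thin layer around $\Sigma$. Fix
$\vartheta\in C_c^\infty(-\frac12,\frac12)$ with $\vartheta(0)=1$. For
$n\ge\max\{1,1/b\}$ and $h\in H^s(\T)$ put
\[
v_h(\xi):=h(\xi_1)\,\vartheta\big(n(\xi_2-f(\xi_1))\big).
\]
If $\norm{\nabla v_h}_{L^\infty}\le\frac12$, the function
$U(\xi):=u_{f+h}(\xi_1,\xi_2+v_h(\xi))$ solves $\dv(aA\nabla U)=0$. Here $a$ is the
coefficient belonging to $f$, and
\[
A=A(\nabla v_h),\qquad
A(m)=\begin{pmatrix}1+m_2&-m_1\\-m_1&(1+m_1^2)/(1+m_2)\end{pmatrix}.
\]
Taking $n$ fixed, we see that $F$ is real analytic and that each of its derivatives is bounded
on $\mathcal D$.

For smooth $r$, let $\psi$ solve $\dv(a\nabla\psi)=0$ with $\psi=r$ on $\Gamma_1$ and $\psi=0$
on $\Gamma_0$. Green's formula and $U-u\in H_0^1(\Omega)$ give
\begin{equation}\label{eq:green}
\inner{F(f+h)-F(f)}{r}=\int_\Omega a\,(A-I)\nabla U\cdot\nabla\psi .
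\end{equation}
With $q=\partial_1\psi-i\partial_2\psi$, the part that is linear in $h$ equals
$\int a\,\nabla v_h\cdot(\Im pq,\Re pq)$. The field $(\Im pq,\Re pq)$ is divergence free in
$\Omega^\pm$. Its normal component on $\Sigma$ is
\[
\tg_1(\partial_\tg u\,\partial_\tg\psi-\partial_\nr u\,\partial_\nr\psi)
-\tg_2(\partial_\tg u\,\partial_\nr\psi+\partial_\nr u\,\partial_\tg\psi).
\]
Integrating by parts and using the transmission conditions, we recover the classical formula
(cf.\ \cite{HR})
\begin{equation}\label{eq:der}
\inner{F'(f)h}{r}=(a_--a_+)\int_\T h\;Q(\psi|_\Sigma)\,d\xi_1 .
\end{equation}

From now on we use the coordinates of $\chi_+$, and $\ell=\ell_+$. Let $\hat r_k$ be the
Fourier coefficients of $r\circ\chi_+$ on $\theta_2=\ell$, and put
\[
\mathcal Jr:=\sum_k\frac{k}{\sinh k\ell}\,\hat r_k\,e^{ik\theta_1},\qquad
\psi^0\circ\chi_+:=\sum_k\frac{\sinh k\theta_2}{\sinh k\ell}\,\hat r_k\,e^{ik\theta_1}.
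\]
With $\varphi=\psi|_\Sigma$ we have $\psi^-=\varphi^-$ and $\psi^+=\varphi^++\psi^0$. The
transmission condition reads
\begin{equation}\label{eq:trans}
\Lambda\varphi=a_+\partial_\nr\psi^0=a_+\big(\mathcal Jr/|\chi_+'|\big)\circ\chi_+^{-1}.
\end{equation}
By (i)--(iii) and Lemma~\ref{lm:RH}, formula \eqref{eq:der} therefore takes the form
\begin{equation}\label{eq:fact}
\inner{F'(f)h}{r}=\inner{h}{S\mathcal Jr}_{L^2},\qquad
\norm{F'(f)^*r}_X=\norm{S\mathcal Jr}_{-s}.
\end{equation}
Here $S$ is an automorphism of $L^2(\T)$ that is also bounded on $H^{\pm1/2}(\T)$, with uniform
bounds. By density, \eqref{eq:fact} holds for all $r\in Y$. In particular $F'(f)$ is compact.

\subsection{The nonlinear estimates}

Let $C_0$ be such that the part of the layer $|\xi_2-f(\xi_1)|<1/n$ in $\Omega^+$ lies in
$\{\theta_2\le C_0/n\}$. Put $n_0:=\max\{1,1/b,4C_0/\inf_{\mathcal D}\ell\}$ and
\[
[h]_n:=\norm{h}_s+n^s\norm{h}_0,\qquad
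\norm{r}_{f,n}:=\norm{e^{C_0|D|/n}\mathcal Jr}_0 ,
\]
where $|D|$ is the Fourier multiplier $|k|$.

\begin{lemma}\label{lm:second}
There is $c_1>0$ such that, if $n\ge n_0$, $f,f+h\in\mathcal D$ and $[h]_n\le c_1$, then
\begin{equation}\label{eq:second}
|\inner{F''(f+h)(h_1,h_2)}{r}|\lesssim n^{2-2s}\,[h_1]_n[h_2]_n\,\norm{r}_{f,n}
\end{equation}
for all $h_1,h_2\in X$ and $r\in Y$. Moreover,
\begin{equation}\label{eq:bern}
\norm{r}_{f,n}\lesssim n^s\big(\norm{F'(f)^*r}_X+e^{-\ell n/2}\norm{r}\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $\norm{h}_\sigma\lesssim n^{\sigma-s}[h]_n$ for $0\le\sigma\le s$, and
$\norm{g}_{L^\infty}^2\lesssim\norm{g}_0\norm{g}_1$ for $g\in H^1(\T)$. Since
$|\nabla v_h|\lesssim|h'|+n|h|$ and $v_h$ is supported in the layer,
\[
\norm{\nabla v_h}_{L^\infty}\lesssim n^{3/2-s}[h]_n,\qquad
\norm{\nabla v_h}_{L^2}\lesssim n^{1/2-s}[h]_n .
\]
Choose $c_1$ so that the first quantity is at most $\frac14$. Then $\nabla U$ is bounded, by (i)
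applied to $f+h$.

Let subscripts denote derivatives in the directions $h_1,h_2$. The functions
$U_i,U_{12}\in H_0^1(\Omega)$ solve
\begin{align*}
\dv(aA\nabla U_i)&=-\dv(aA_i\nabla U),\\
\dv(aA\nabla U_{12})&=-\dv\big(a(A_{12}\nabla U+A_1\nabla U_2+A_2\nabla U_1)\big).
\end{align*}
The energy estimate gives $\norm{\nabla U_i}_{L^2}\lesssim\norm{\nabla v_{h_i}}_{L^2}$. It then
bounds the $L^2$ norms of $\nabla U_{12}$ and of $((A-I)\nabla U)_{12}$ by a constant times
\[
\norm{\nabla v_{h_1}}_{L^\infty}\norm{\nabla v_{h_2}}_{L^2}
+\norm{\nabla v_{h_2}}_{L^\infty}\norm{\nabla v_{h_1}}_{L^2}
\lesssim n^{2-2s}[h_1]_n[h_2]_n .
\]
The field $((A-I)\nabla U)_{12}$ is supported in the layer. By (ii) and \eqref{eq:trans},
$\norm{\nabla\varphi^\pm}_{L^2}\lesssim\norm{\mathcal Jr}_0$. By conformal invariance and
Parseval's identity, the $L^2$ norm of $\nabla\psi^0$ over the layer is
$\lesssim\norm{r}_{f,n}$. Differentiating \eqref{eq:green} twice proves \eqref{eq:second}, first
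for smooth $r$ and then by density.

For \eqref{eq:bern}, note that $C_0/n\le\ell/4$ implies
\[
\norm{e^{C_0|D|/n}(I-P_n)\mathcal Jr}_0\lesssim e^{-\ell n/2}\norm{r}.
\]
For $g=P_n\mathcal Jr$, interpolation and the properties of $S$ give
\[
\norm{g}_0^{2s+1}\lesssim\norm{Sg}_0^{2s+1}\le\norm{Sg}_{-s}\norm{Sg}_{1/2}^{2s}
\lesssim\norm{Sg}_{-s}\,n^s\norm{g}_0^{2s}.
\]
Hence $\norm{g}_0\lesssim n^s\norm{Sg}_{-s}
\lesssim n^s(\norm{S\mathcal Jr}_{-s}+e^{-\ell n/2}\norm{r})$. Now use \eqref{eq:fact}.
\end{proof}

\begin{lemma}[Stability]\label{lm:stab}
There are an open ball $B\subset\mathcal D$ around $f^\star$ and $C_1>0$ such that, for
$f,\bar f\in B$, $v\in X$ and $n\ge1$,
\begin{align}
[\bar f-f]_n&\le2\norm{\bar f-f}_s+e^{C_1n}\norm{F(\bar f)-F(f)},\label{eq:stab}\\
[v]_n&\le2\norm{v}_s+e^{C_1n}\norm{F'(f)v}.\label{eq:stablin}
\end{align}
\end{lemma}

\begin{proof}
Let $h=\bar f-f\ne0$, and define $N\ge1$ by $\norm{h}_s=N^s\norm{h}_0$. Put $m=MN$ with a
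constant $M\ge n_0$. The $L^2$-adjoint $S^T$ is an automorphism of $L^2$ and is bounded on
$H^{1/2}$. Therefore
\[
\norm{(I-P_m)S^Th}_0\lesssim m^{-1/2}\norm{h}_{1/2}\le M^{-1/2}\norm{h}_0 .
\]
Fix $M$ so large that $g:=P_mS^Th$ satisfies $\norm{g}_0\gtrsim\norm{h}_0$. Choose $r$ with
$\mathcal Jr=g$. Then
\[
\norm{r}\lesssim e^{\ell m}\norm{g}_0,\qquad\norm{r}_{f,m}\lesssim\norm{g}_0,\qquad
\inner{F'(f)h}{r}=\norm{g}_0^2 .
\]
If $B$ is small, $[h]_m=(1+M^s)\norm{h}_s\le c_1$. Taylor's formula and \eqref{eq:second} then
give
\[
\norm{h}_0\lesssim\norm{g}_0\lesssim e^{\ell m}\norm{F(\bar f)-F(f)}+m^{2-2s}[h]_m^2 .
\]
Since $m^{-s}[h]_m\le2\norm{h}_0$, the last term is at most $2(1+M^s)\norm{h}_s\norm{h}_0$. It
is absorbed on the left if $B$ is small. Thus
$\norm{h}_0\lesssim e^{\ell MN}\norm{F(\bar f)-F(f)}$, which yields \eqref{eq:stab} for $n>N$.
For $n\le N$ we simply have $[h]_n\le2\norm{h}_s$. Finally, \eqref{eq:stablin} follows from
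\eqref{eq:stab} by differentiation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pn}]
\emph{a)} Take $B$ from Lemma~\ref{lm:stab}. Assumption \textbf{A1} has already been checked.
Injectivity follows from \eqref{eq:stab} as $n\to\infty$.

For \textbf{A2}, let $f,\bar f\in B$, $h=\bar f-f$, $d=|G_j(\bar f)-G_j(f)|$ and
$\nu=(F'(f)^*r,-r/\sqrt{t_j})$. Let $T=(v,\sqrt{t_j}F'(\bar f)v)$ be a tangent vector at
$\bar f$. Then
\begin{equation}\label{eq:taylor}
\begin{aligned}
\inner{\nu}{G_j(\bar f)-G_j(f)}&=-\int_0^1(1-\lambda)\inner{F''(f+\lambda h)(h,h)}{r}\,d\lambda,\\
\inner{\nu}{T}&=-\int_0^1\inner{F''(f+\lambda h)(h,v)}{r}\,d\lambda .
\end{aligned}
\end{equation}
Also, $\dist(\nu,N_j(\bar f))$ is the supremum of $\inner{\nu}{T}$ over $|T|=1$. As $F''$ is
bounded, \eqref{eq:C1} and \eqref{eq:C2} hold with $\kappa_j\lesssim\sqrt{t_j}$. It remains to
treat large $j$.

Define $n_1$ by $e^{C_1n_1}=\sqrt{t_j}$, and put
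$n=n_1\max\{1,2C_1/\inf_{\mathcal D}\ell\}$. Then $n\asymp j$, and $n_1\ge n_0$ for large $j$.
Lemma~\ref{lm:stab}, applied with $n_1$, gives $[h]_n\lesssim d$ and $[v]_n\lesssim|T|$. In
particular $[h]_n\le c_1$ if $d\le d_0$, for a small $d_0$ independent of $j$. Since
$e^{-\ell n/2}\le1/\sqrt{t_j}$, estimate \eqref{eq:bern} gives $\norm{r}_{f,n}\lesssim n^s|\nu|$.
By \eqref{eq:second}, the two expressions in \eqref{eq:taylor} are bounded by constant multiples
of $n^{2-s}d^2|\nu|$ and $n^{2-s}d\,|T||\nu|$. So we may take $\kappa_j\lesssim j^{2-s}$, which
is square summable because $s>5/2$.

\smallskip
\emph{b)} Convergence follows from a), the compactness of $F'(f)$, and
Theorems~\ref{th:exact} and~\ref{th:noisy}. We have
$\norm{F(f_{k_*})-F(f^\star)}\le(\tau+1)\delta$. So \eqref{eq:stab} with $n=|\log\delta|/C_1$
gives the rate for $\sigma=0$, and interpolation gives the other cases.

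Optimality is an instance of exponential instability, cf.\ \cite{Ma}. For $f\in\mathcal D$, the
function $u_f$ is harmonic and bounded by $1$ in $\{\xi_2>H-b\}$, and vanishes on $\Gamma_1$.
Hence $\norm{(I-P_k)F(f)}\lesssim e^{-bk/2}$. Let $f\in B$, let $\mathcal E_k\subset X$ be a
subspace of dimension $2k+2$, and let $\varrho>0$ be smaller than the distance from $f$ to
$\partial B$. The map $h\mapsto P_k(F(f+h)-F(f-h))$ is odd and takes values in a space of
dimension $2k+1$. By the Borsuk--Ulam theorem there is
\begin{equation}\label{eq:BU}
h\in\mathcal E_k\quad\text{with}\quad\norm{h}_s=\varrho,\qquad
\norm{F(f+h)-F(f-h)}\lesssim e^{-bk/2}.
\end{equation}
Take $f=f^\star$, let $\mathcal E_k$ consist of trigonometric polynomials of degree at most
$k+1$, and choose $k\asymp|\log\delta|$ so that the last norm is at most $\delta$. The junctions
$f^\star\pm h$ are then compatible with the same data, while
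$\norm{h}_\sigma\gtrsim\varrho\,|\log\delta|^{\sigma-s}$.

\smallskip
\emph{c)} Take a $C^\infty$ function $f$ in the given open set. Constants may now depend on $f$.
Consider the total current $\mathcal I(f)=-\inner{F(f)}{1}$, and put $c=a_--a_+$. For $r=1$ we
have $\psi=1-u$, so \eqref{eq:der} gives
\begin{equation}\label{eq:I1}
\mathcal I'(f)h=c\int_\T h\,\nabla u^+\cdot\nabla u^-\,d\xi_1 .
\end{equation}
For smooth $h$ let $m=h\tg_1$ be the normal displacement, and put $g_1=m\,\partial_\tg u$ and
$g_2=m\,a\partial_\nr u$ on $\Sigma$. The domain derivatives $\dot u^\pm$ are harmonic and vanish
on the contacts. Differentiating the transmission conditions gives (cf.\ \cite{HR})
\[
\dot u^+-\dot u^-=-\frac{c\,g_2}{a_+a_-},\qquad
a_+\partial_\nr\dot u^+-a_-\partial_\nr\dot u^-=-c\,\partial_\tg g_1 .
\]
On a smooth curve, $\Lambda_\pm$ differ from $|\partial_\tg|=(-\partial_\tg^2)^{1/2}$ by
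pseudodifferential operators of order zero \cite{Ta}. Solving the two equations, we find that up
to terms bounded in $L^2$ by $C\norm{m}_{L^2}$,
\[
\frac{a_++a_-}{c}\,\partial_\tg\dot u^\pm=-|\partial_\tg|g_1\mp\frac{\partial_\tg g_2}{a_\pm},
\qquad
\frac{a_++a_-}{c}\,\partial_\nr\dot u^\pm=\mp\partial_\tg g_1+\frac{|\partial_\tg|g_2}{a_\pm}.
\]
Integration by parts shows that $\int_\Sigma g_1\partial_\tg g_2=O(\norm{m}_{L^2}^2)$.
Differentiating \eqref{eq:I1} therefore yields
\begin{equation}\label{eq:I2}
\mathcal I''(f)(h,h)=\frac{2c^2}{a_++a_-}\int_\Sigma
\Big(\frac{g_2|\partial_\tg|g_2}{a_+a_-}-g_1|\partial_\tg|g_1\Big)+O(\norm{m}_{L^2}^2).
\end{equation}

At a maximum point of $u|_\Sigma$ we have $\partial_\tg u=0$, and so $a\partial_\nr u\ne0$ by
Lemma~\ref{lm:crit}. Let $m$ be supported in an arc $\Sigma'$ around this point. For a fixed
Lipschitz function $g$,
\[
\norm{gm}_{H^{1/2}}\lesssim\sup_{\Sigma'}|g|\,\norm{m}_{H^{1/2}}+\norm{m}_{L^2},\qquad
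\norm{m}_{L^2}\lesssim|\Sigma'|^{1/4}\norm{m}_{H^{1/2}} .
\]
So we can freeze $\partial_\tg u$ and $a\partial_\nr u$ in \eqref{eq:I2} at the maximum point,
with an error $o(1)\norm{m}_{H^{1/2}}^2$ as $|\Sigma'|\to0$. For a fixed short arc it follows that
$\mathcal I''(f)(h,h)\gtrsim\norm{h}_0^2$ for all such $h$.

Let $\mathcal E_k$ be spanned by $2k+2$ disjointly supported translates of one smooth bump,
rescaled to width $\asymp1/k$ and placed in the projection of $\Sigma'$ to $\T$. On this space
$\norm{h}_s\lesssim k^{s+1}\norm{h}_0$. Take $h$ from \eqref{eq:BU} with $\varrho=k^{-2s-3}$. For
large $k$,
\[
\mathcal I'(f+h)h-\mathcal I'(f-h)h=2\,\mathcal I''(f)(h,h)+O(\varrho^3)\gtrsim k^{-6s-8}.
\]
If the TCC held, applying it to the pair $f\pm h$ in both orders would give
$\norm{F'(f\pm h)h}\lesssim(1+\eta)e^{-bk/2}$. This is a contradiction for large $k$.
\end{proof}

\section{Conclusions}\label{sec:concl}

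The projection methods of \cite{LS} were derived from the TCC, but their local convergence does
not depend on it. Under \textbf{A1} and the square summability condition \textbf{A2} we have shown
the following.
\begin{itemize}
\item A single function $V$, equal to the squared error up to third order, decreases along every
admissible iteration started near a solution. The methods never evaluate $V$, and their residuals
may oscillate.
\item The parameter $\eta$ of PLW need not be a cone constant of $F$. Every $\eta\in[0,1)$ gives a
locally convergent regularization method.
\item The theory applies to the identification of a pn-junction from one measurement in the model
of Section~\ref{sec:pn}, which is exponentially ill-posed and admits no cone constant.
\end{itemize}

All results are local. The application treats the junction as the unknown, and does not cover the
reconstruction of a general coefficient $a\in H^1(\Omega)$, which is the parametrization used in
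the computations of \cite{LS}. Finally, Theorem~\ref{th:hidden} assumes $(\kappa_j)\in\ell^2$,
whereas Proposition~\ref{pr:conv} shows only that a bounded sequence in \eqref{eq:C1} is necessary.
We have not determined the exact condition.

\end{document}
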